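# Exact Convergence Analysis of Distributed Optimization Algorithms on Fixed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case linear rate of distributed first-order algorithms with smooth strongly convex local functions and fixed gossip matrices that are known only through a spectral bound. Sundararajan, Hu, and Lessard bounded this rate by a semidefinite program (SDP) whose size is independent of the network. We place their SDP at the first level of a sequence of network-independent SDPs and prove that the sequence is exact: whenever the worst-case rate lies in $(0,1)$, level $N$ recovers it up to $O(\log N/N)$. The algorithm may use several gossip matrices, which need not commute. The main tool is a construction that reproduces every trajectory of the relaxed problem on a finite network with nonnegative weights. For EXTRA with two gossip matrices, we also find the exact rate in closed form at every convergent stepsize.

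## 1 Introduction

Suppose $n$ agents communicate over an undirected graph, and agent $i$ holds an $m$-strongly convex function $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. The agents seek

$$x^\star:=\operatorname*{arg\,min}_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

They exchange information through *gossip matrices*, which are symmetric and stochastic and whose positive off-diagonal entries are the edges of the graph. For example, EXTRA [12] uses two gossip matrices $W$ and $V$:

$$x^{k+2}=(I+W)x^{k+1}-\tfrac12(I+V)x^k-\eta\,(\nabla^{k+1}-\nabla^k).\tag{2}$$

Here $\nabla^k$ stacks the gradients $\nabla f_i(x_i^k)$, and $x^1=Wx^0-\eta\nabla^0$. Other examples are NIDS [8] and the algorithm of Qu and Li [10].

Sundararajan, Hu, and Lessard [13, Theorem 7] gave a small SDP, the $\sigma$-SDP, that certifies a linear rate for all gossip matrices whose nontrivial eigenvalues lie in $[-\sigma,\sigma]$. The condition is only sufficient. It does not use that the gossip matrices are symmetric, nonnegative, and fixed, nor that the objective is separable and fixed. The later SDP of [14] is designed for time-varying graphs.

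Colla and Hendrickx [2] use symmetry and time invariance over a finite horizon. They obtain an SDP independent of $n$ by relaxing separability and the structure of the gossip step, and they observe numerically that it is tight. Their reduction to two agents in [3] still replaces the gossip step by a more general symmetric operator.

Exact rates are known for particular methods. Tian, Chai, and Xu [16] treat two optimally tuned gradient tracking methods with one gossip matrix. Pokutta and Stellato [9] treat Nesterov's centralized method.

**Main contributions.** We turn the sufficient condition of [13] into an exact characterization, valid for explicit linear time-invariant algorithms with one gradient evaluation per iteration.

- Every trajectory of the relaxation of [2], with spectral range $[-\sigma,\sigma]$, occurs on an actual network (Corollary 4).
- The associated SDPs converge at an explicit speed to the worst asymptotic rate of individual finite networks (Theorem 10).
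- For (2), the subject of [13, Theorem 7], this rate has a closed form (Theorem 12). It can be less than one even when the $\sigma$-SDP certifies no stepsize.

All worst cases are taken over every $n$ and $d$. We make no exactness claim for a prescribed graph.

Section 2 sets up the problem and proves the network construction. Section 3 shows that a rate valid for each network separately is valid uniformly. Section 4 contains the main result, and Section 5 treats EXTRA.

## 2 Preliminaries

**Notation.** Fix $0<m<L$ and $0\le\sigma<1$. Let $\mathcal F(m,L)$ denote the $m$-strongly convex functions with $L$-Lipschitz gradient. Set $J:=\frac1n11^{\mathsf T}$ and $\operatorname{sym}M:=\frac12(M+M^{\mathsf T})$. A *$\sigma$-gossip matrix* is a gossip matrix with $\|W-J\|\le\sigma$ in spectral norm. A square matrix is *doubly hyperdominant* if its off-diagonal entries are nonpositive and its row and column sums are nonnegative.

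The letter $H$ denotes a finite-dimensional Euclidean space. The inner product on its complexification $H_{\mathbb C}$ is linear in the first argument. On $H^s$, scalar matrices act across the components, and operators on $H$ act on each component.

**Algorithms.** A *network instance* consists of $n$, $d$, functions $f_i\in\mathcal F(m,L)$, and $\sigma$-gossip matrices $W_\ell$. Set $H=(\mathbb R^d)^n$, $\Pi=J\otimes I_d$, and $f(y)=\sum_if_i(y_i)$, and identify $W_\ell$ with $W_\ell\otimes I_d$. An algorithm has a state $\xi^k\in H^s$ and $r$ channels $y^k,u^k\in H^r$. A *trajectory* is a solution of

$$\xi^{k+1}=A\xi^k+Bu^k,\qquad y^k=C\xi^k+Du^k,\qquad F\Pi\xi^k=0,\tag{3}$$

$$u^{1,k}=\nabla f(y^{1,k}),\qquad u^{j,k}=W_{\ell(j)}\,y^{j,k}\quad(j=2,\dots,r).\tag{4}$$

The map $j\mapsto\ell(j)$ is part of the algorithm, so channels may share a gossip matrix. We assume the following.

- **(A1)** Some ordering of the channels makes $D$ strictly lower triangular.
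- **(A2)** $F(A\xi+Bu)=0$ whenever $\xi\in\mathbb R^s$ satisfies $F\xi=0$ and $u\in\mathbb R^r$ agrees with $C\xi+Du$ in entries $2,\dots,r$.
- **(A3)** Each network instance has exactly one constant trajectory $\xi^\star$ along which all agents evaluate their gradients at $x^\star$.

Thus the updates are explicit, and they preserve $\Xi:=\{\xi\in H^s:F\Pi\xi=0\}$ for any gradient input. EXTRA satisfies these assumptions with $\xi^k=(x^{k+1},x^k,\nabla^k)$ and $F=[\,1\ \ {-1}\ \ \eta\,]$. So do the other two algorithms in [13, Table 1].

The *worst-case rate* $\rho_\star$ is the infimum of those $\rho>0$ for which every trajectory of every network instance satisfies $\|\xi^k-\xi^\star\|=O(\rho^k)$. The implied constant may depend on the instance and the trajectory. We also define

$$\gamma_N:=\sup\frac{\|\xi^N-\xi^\star\|}{\|\xi^0-\xi^\star\|},$$

where the supremum is over all network instances and all trajectories with $\xi^0\ne\xi^\star$.

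**Relaxed instances.** Following [2], we now forget the agents. A *mixer* is a space $H$ with an orthogonal projection $\Pi$ and symmetric operators $W_\ell$ such that $W_\ell\Pi=\Pi$ and $\|W_\ell-\Pi\|\le\sigma$. A *relaxed instance* is a mixer together with any $f\in\mathcal F(m,L)$ on $H$ with $\nabla f(0)=0$. Its trajectories are again defined by (3)–(4). Subtracting the fixed point shows that the error $\xi^k-\xi^\star$ of a network trajectory is a relaxed trajectory.

We need two known interpolation results. The first is a form of [15, Theorem 4].

**Proposition 1.** *Given a family of pairs $(y^k,u^k)$ in $H$, put $p^k:=Ly^k-u^k$ and $q^k:=u^k-my^k$. Statements 1 and 2 below are equivalent. For a finite family, they are also equivalent to statement 3.*

1. *Some $f\in\mathcal F(m,L)$ satisfies $\nabla f(0)=0$ and $\nabla f(y^k)=u^k$ for all $k$.*
2. *There are $a_k,b_k\ge0$ with $a_k+b_k=\langle p^k,q^k\rangle$ and $\langle p^k,q^l\rangle\le a_k+b_l$ for all $k,l$.*
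3. *$\sum_{k,l}\Lambda_{kl}\langle p^k,q^l\rangle\ge0$ for every doubly hyperdominant $\Lambda$.*

**Proof.** Write $f(y)=f(0)+\frac m2\|y\|^2+e((L-m)y)/(L-m)$. Statement 1 then asks for a convex $e$ with 1-Lipschitz gradient such that $e(0)=0$, $\nabla e(0)=0$, and $\nabla e(p^k+q^k)=q^k$.

Given $e$, set $a_k:=e(p^k+q^k)-\frac12\|q^k\|^2$ and $b_k:=\langle p^k,q^k\rangle-a_k$. The standard inequality

$$e(x)\ge e(x')+\langle\nabla e(x'),x-x'\rangle+\tfrac12\|\nabla e(x)-\nabla e(x')\|^2$$

gives $\langle p^k,q^l\rangle\le a_k+b_l$. With $x'=0$ or $x=0$, it gives $a_k,b_k\ge0$.

Conversely, under statement 2, the closed convex function $\phi(p):=\max\{0,\sup_l(\langle p,q^l\rangle-b_l)\}$ satisfies $\phi(0)=0$, $0\in\partial\phi(0)$, and $q^k\in\partial\phi(p^k)$. Take $e$ to be its Moreau envelope.

For a finite family, eliminate $b_k$ from statement 2 and apply Farkas' lemma. Weight the pair inequality $(k,l)$ by $-\Lambda_{kl}$ for $k\ne l$. The combinations that cancel the $a_k$ are exactly the sums in statement 3. The row and column sums of $\Lambda$ are the weights of $a_k\ge0$ and $b_k\ge0$, respectively. ∎

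**Proposition 2.** *Let $Y,U:\mathbb R^t\to H$ be linear. There is a symmetric operator $\Delta$ on $H$ with $\|\Delta\|\le\sigma$ and $U=\Delta Y$ if and only if $Y^{\mathsf T}U=U^{\mathsf T}Y$ and $U^{\mathsf T}U\preceq\sigma^2Y^{\mathsf T}Y$.*

**Proof.** The conditions say that $Yx\mapsto Ux$ is a well-defined symmetric map of norm at most $\sigma$ on the range of $Y$. By Krein's theorem [11, §125], a bounded symmetric map from a subspace into $H$ has a symmetric extension to $H$ with the same norm. ∎

The next lemma is the key to all our converse results.

**Lemma 3.** *For every $t\ge1$, there are $n$ and orthogonal $t\times t$ matrices $O_1,\dots,O_n$ with $\sum_iO_i=0$ and the following property. For every symmetric $\Delta\in\mathbb R^{t\times t}$ with $\|\Delta\|\le\sigma$, some $\sigma$-gossip matrix $W$ with strictly positive entries satisfies*

$$\sum_{j=1}^n w_{ij}O_j=O_i\Delta\qquad\text{for all }i.\tag{5}$$

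**Proof.** Write $\Delta=\sigma T$ with $T$ symmetric and $\|T\|\le1$. Rounding the eigenvalues of $T$ randomly to $\pm1$ gives a random symmetric orthogonal matrix $R$ with $\mathbb ER=T$. Put $\varepsilon:=(1-\sigma)/(13t^3)$.

*Step 1: an approximate solution.* We discretize a measure-preserving action, a standard device (compare [1]). Up to a null set, partition the orthogonal group into finitely many Borel cells $C_a$ of diameter at most $\varepsilon$ and Haar measure $\pi_a>0$. Pick $\hat O_a\in C_a$. Let $X$ be Haar distributed and independent of $R$, and put

$$\pi_{ab}:=\Pr[X\in C_a,\ XR\in C_b].$$

Since $R^2=I$, the pairs $(X,XR)$ and $(XR,X)$ have the same law. Hence $\pi_{ab}=\pi_{ba}$ and $\sum_b\pi_{ab}=\pi_a$. Conditioning on $X\in C_a$ shows that $\sum_b(\pi_{ab}/\pi_a)\hat O_b$ is within $2\varepsilon$ of $\hat O_aT$.

Choose $M$ so large that $n_a:=\lceil M\pi_a\rceil$ satisfies $\theta_a:=M\pi_a/n_a\ge1-\varepsilon$ for all $a$. Create $n_a$ agents of type $a$, each carrying $O_i=\hat O_a$. For agents $i,j$ of types $a,b$, set

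$$Q_{ij}:=\frac{M\pi_{ab}}{n_an_b}+(1-\theta_a)\delta_{ij}.$$

Then $Q$ is symmetric and stochastic, and

$$\Big\|\sum_jQ_{ij}O_j-O_iT\Big\|\le4\varepsilon\qquad\text{for all }i.\tag{6}$$

*Step 2: symmetrization.* Take one disjoint copy of this network for each signed permutation matrix $S$, and in that copy replace $O_i$ by $SO_i$. Reuse the names $O_i$ and $Q$ for the union, and let $n$ be its size. Inequality (6) still holds, and the $O_i$ do not depend on $T$. Averaging over $S$ gives

$$\sum_iO_i=0,\qquad\frac1n\sum_i(O_i)_{ab}(O_i)_{a'b'}=\frac{\delta_{aa'}\delta_{bb'}}t.$$

Therefore the matrix $Z$ with rows $\sqrt{t/n}\,\operatorname{vec}(O_i)^{\mathsf T}$ satisfies $Z^{\mathsf T}Z=I$ and $Z^{\mathsf T}1=0$. Its rows have norm $t/\sqrt n$. Put $\tilde T:=T\otimes I_t$ and $E:=QZ-Z\tilde T$. By (6), the rows of $E$ have norm at most $4\varepsilon t/\sqrt n$, so $\|E\|\le4\varepsilon t$.

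*Step 3: exact correction.* Define

$$Q':=Z\tilde TZ^{\mathsf T}+(I-ZZ^{\mathsf T})Q(I-ZZ^{\mathsf T}).$$

This matrix is symmetric, with $\|Q'\|\le1$, $Q'1=1$, and $Q'Z=Z\tilde T$. Moreover,

$$Q'-Q=Z(Z^{\mathsf T}E)Z^{\mathsf T}-ZE^{\mathsf T}-EZ^{\mathsf T}.$$

The entries of this difference have magnitude at most $12\varepsilon t^3/n<(1-\sigma)/n$. Hence $W:=(1-\sigma)J+\sigma Q'$ has positive entries. It satisfies $W1=1$, $\|W-J\|\le\sigma$, and $WZ=\sigma Z\tilde T$. The last identity is (5). ∎

**Corollary 4.** *For every relaxed instance, there are a network instance with $\xi^\star=0$ and orthogonal maps $\Theta_i$ such that each relaxed trajectory $\xi^k$ yields a network trajectory $\xi_i^k=\Theta_i\xi^k$. Consequently, every relaxed trajectory satisfies $\|\xi^N\|\le\gamma_N\|\xi^0\|$ and is $O(\rho^k)$ for all $\rho>\rho_\star$.*

**Proof.** Let $d=\dim H$. If $\Pi=I$, use a single agent. Otherwise, write $W_\ell=I\oplus\Delta_\ell$ on $\operatorname{range}\Pi\oplus\ker\Pi$. Apply Lemma 3 to each $\Delta_\ell$, using the same $O_i$. This gives $\sigma$-gossip matrices $\{w^\ell_{ij}\}$, all on the complete graph. Set $\Theta_i:=I\oplus O_i$ and $f_i(x):=f(\Theta_i^{\mathsf T}x)$. Then

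$$\nabla f_i(\Theta_iy)=\Theta_i\nabla f(y),\qquad\sum_jw_{ij}^\ell\Theta_j=\Theta_iW_\ell,\qquad\frac1n\sum_i\Theta_i=\Pi.$$

These identities carry (3)–(4) over to the network. Since $\nabla f_i(0)=0$ for all $i$, we have $\xi^\star=0$. ∎

## 3 Analysis via spiral trajectories

An SDP certificate gives one constant for all networks, whereas the definition of $\rho_\star$ allows a different constant for each. In this section we close that gap.

Fix a mixer, and put

$$w^k:=u^{1,k}-\tfrac{L+m}2y^{1,k},\qquad g^k:=\tfrac{L-m}2y^{1,k}.$$

For the gradient channel, the vectors of Proposition 1 are $p^k=g^k-w^k$ and $q^k=g^k+w^k$. By (A1) and (A2), eliminating the gossip channels leaves a linear system on $\Xi$:

$$\xi^{k+1}=\mathcal A\xi^k+\mathcal Bw^k,\qquad g^k=\mathcal C\xi^k.\tag{7}$$

Its transfer function is $G(z):=\mathcal C(zI-\mathcal A)^{-1}\mathcal B$. The operators $\mathcal A,\mathcal B,\mathcal C$ are fixed polynomials in the contractions $W_\ell$, so one constant $K\ge1$ bounds their norms for all mixers. The function $f=\frac{L+m}4\|\cdot\|^2$ gives $w^k=0$. By Corollary 4, the spectral radius of $\mathcal A$ is therefore at most $\rho_\star$. Put $\nu:=4s(s+r)$.

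**Lemma 5.** *Let $0<\rho<1$, and suppose $\mathcal A$ has spectral radius at most $\rho$ for every mixer. Then, for every mixer, all $\rho<|z|\le2$, and all $k\ge0$,*

$$\|(zI-\mathcal A)^{-1}\|\le\Big(\frac{K+2}{|z|-\rho}\Big)^\nu,\qquad\|\mathcal A^k\|\le3\Big(\frac{(K+2)(k+1)}\rho\Big)^\nu\rho^k.$$

**Proof.** Take $\xi\in\Xi_{\mathbb C}$, and let $u$ be the input it generates when $w=0$. Let $H'$ be spanned by the real and imaginary parts of the components of $\xi$ and $u$, together with their images under $\Pi$. Compressing $\Pi$ and the $W_\ell$ to $H'$ gives another mixer. The same $u$ solves its channel equations, so its operator $\mathcal A'$ satisfies $\mathcal A'\xi=\mathcal A\xi$. Its state space has dimension $\nu'\le\nu$. Therefore

$$\|(zI-\mathcal A')^{-1}\|\le\frac{\|zI-\mathcal A'\|^{\nu'-1}}{|\det(zI-\mathcal A')|}\le\Big(\frac{K+2}{|z|-\rho}\Big)^\nu.$$

Since $\xi=(zI-\mathcal A')^{-1}(zI-\mathcal A)\xi$, the first bound follows. The second follows from Cauchy's formula on the circle $|z|=\rho(1+\frac1{k+1})$. ∎

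We use weighted Zames–Falb multipliers [5, 17]. A *$\rho$-multiplier* is a function $M(\omega)=1-\sum_{\tau\in\mathbb Z\setminus\{0\}}h_\tau e^{i\omega\tau}$ with

$$h_\tau\ge0,\qquad\sum_\tau h_\tau\rho^\tau\le1,\qquad\sum_\tau h_\tau\rho^{-\tau}\le1.$$

For $\rho<1$, these conditions imply $h_\tau\le\rho^{|\tau|}$ and $\sum_\tau h_\tau\le2/(\rho+\rho^{-1})<1$. In particular, $\operatorname{Re}M>0$.

The next proof combines spiral trajectories with a separation argument. This idea appears in [9] for Nesterov's method, and a related duality argument for stability appears in [6]. Here each spiral also carries its own mixer.

**Lemma 6.** *If $\rho_\star<\rho<1$, there is a $\rho$-multiplier $M$ such that, for every mixer, every $\omega$, and every $w\in H_{\mathbb C}$,*

$$\operatorname{Re}\big[M(\omega)\,\langle(G-I)w,(G+I)w\rangle\big]\le0,\qquad\text{where }G=G(\rho e^{i\omega}).\tag{8}$$

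**Proof.** Let $\mathcal S$ be the convex hull of the sequences

$$c(\tau)=\operatorname{Re}\big[e^{i\omega\tau}\langle(G-I)w,(G+I)w\rangle\big],\qquad\tau\in\mathbb Z,$$

over all mixers, frequencies, and unit vectors $w$. These sequences are uniformly bounded, by Lemma 5 applied at a radius in $(\rho_\star,\rho)$. We claim that no $c\in\mathcal S$ and $a,b\ge0$ satisfy

$$c(0)-a-b\ge0,\qquad a\rho^\tau+b\rho^{-\tau}-c(\tau)\ge0\quad(\tau\ne0).\tag{9}$$

Suppose otherwise, and increase $a$ until $a+b=c(0)$. Let $c$ be a finite combination with weights $\theta_j$, mixers $H_j$, points $z_j=\rho e^{i\omega_j}$, and unit vectors $w_j$. Regard $\bigoplus_j(H_j)_{\mathbb C}$ as a real mixer. On it,

$$w^k=\bigoplus_j\sqrt{\theta_j}\,z_j^kw_j,\qquad\xi^k=\bigoplus_j\sqrt{\theta_j}\,z_j^k(z_jI-\mathcal A_j)^{-1}\mathcal B_jw_j$$

solve (7), and $\langle p^k,q^l\rangle=\rho^{k+l}c(k-l)$. Proposition 1 applies with $a_k=a\rho^{2k}$ and $b_k=b\rho^{2k}$, so this is a relaxed trajectory. It satisfies $\|\xi^k\|=\rho^k\|\xi^0\|$. Also $\xi^0\ne0$, since otherwise $g^0=0$ and $c(0)=-1$. This contradicts Corollary 4 and proves the claim.

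Now fix $\varepsilon>0$ and restrict to $a,b\ge\varepsilon$. All but finitely many of the inequalities (9) then hold automatically. The remaining left-hand sides range over a finite-dimensional convex set that misses the nonnegative orthant. Separation gives nonnegative weights $\lambda$ and $h_\tau$, not all zero, with

$$\lambda\big(c(0)-a-b\big)+\sum_\tau h_\tau\big(a\rho^\tau+b\rho^{-\tau}-c(\tau)\big)\le0$$

for all $c\in\mathcal S$ and $a,b\ge\varepsilon$. Letting $a$ or $b$ grow shows $\sum_\tau h_\tau\rho^{\pm\tau}\le\lambda$. Thus $\lambda>0$, and we normalize to $\lambda=1$. Taking $a=b=\varepsilon$ yields $c(0)-\sum_\tau h_\tau c(\tau)\le2\varepsilon$.

Since $h_\tau\le\rho^{|\tau|}$, the weights converge in $\ell^1$ along some sequence $\varepsilon\to0$. The limit defines a $\rho$-multiplier satisfying (8). ∎

Inequality (8) is not strict. To extract a uniform bound from it, we factor the multiplier, as in [17], and keep track of the signs in the factors.

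**Proposition 7.** *For $0<\rho<1$, every $\rho$-multiplier is a positive multiple of $\alpha(e^{i\omega})\overline{\beta(e^{i\omega})}$, where $\alpha(\zeta)=\sum_{j\ge0}\alpha_j\zeta^{-j}$ satisfies*

$$\alpha_0=1,\qquad\alpha_j\le0\ \ (j\ge1),\qquad\sum_{j\ge1}|\alpha_j|\rho^{-j}\le1,$$

*and $\beta$ satisfies the same conditions.*

**Proof.** Consider a random walk from $0$ that steps by $\tau$ with probability $h_\tau$ and is killed with the remaining positive probability. Let $-\alpha_j$ be the probability that its first visit to the negative integers is at $-j$. Define $-\beta_j$ likewise for the positive integers. The Wiener–Hopf factorization [4, §XVIII.3] states that $M=(1-\chi_0)\alpha\bar\beta$ for a constant $\chi_0\in[0,1)$.

The weights $h_\tau\rho^\tau$ also have total mass at most one. For the walk they define, the first-visit probabilities on the negative side are $|\alpha_j|\rho^{-j}$, so these sum to at most one. For $\beta$, use the weights $h_\tau\rho^{-\tau}$. ∎

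**Lemma 8.** *Let $0<\rho<1$. Suppose that, for every mixer, $\mathcal A$ has spectral radius less than $\rho$ and (8) holds with some $\rho$-multiplier. Then every relaxed trajectory satisfies*

$$\|\xi^N\|\le K_\rho N^{2\nu+2}\rho^N\|\xi^0\|\quad(N\ge1),\qquad K_\rho:=\frac{81K^2}{\rho(1-\rho)}\Big(\frac{2(K+2)}\rho\Big)^{2\nu}.$$

**Proof.** For a signal $x$, write $\hat x^k:=\rho^{-k}x^k$ and $\|x\|_T^2:=\sum_{k=0}^T\|x^k\|^2$, with $\|x\|_{-1}:=0$. Transfer functions act on signals by causal convolution. With $\alpha,\beta$ from Proposition 7, define $x_\pm:=\beta\hat q\pm\alpha\hat p$.

*Step 1: the gradient.* We have

$$\|x_+\|_T^2-\|x_-\|_T^2=4\sum_{k,l=0}^T\Lambda_{kl}\langle p^k,q^l\rangle,\qquad\Lambda_{kl}:=\rho^{-k-l}\sum_{t=\max(k,l)}^T\alpha_{t-k}\beta_{t-l}.$$

For $k\ne l$, the sum over $t$ extended to infinity is a positive multiple of $-h_{k-l}$, and the added terms are nonnegative. Hence $\Lambda_{kl}\le0$. The numbers $s_t:=\sum_{j\le t}\beta_j\rho^j$ are nonnegative and nonincreasing, so

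$$\sum_l\Lambda_{kl}=\rho^{-2k}\sum_{j=0}^{T-k}\alpha_j\rho^{-j}s_{k+j}\ge\rho^{-2k}s_k\sum_{j=0}^{T-k}\alpha_j\rho^{-j}\ge0.$$

The column sums are treated in the same way. Proposition 1 now gives $\|x_-\|_T\le\|x_+\|_T$.

*Step 2: the linear system.* Put $\hat G(\zeta):=G(\rho\zeta)$, which is analytic on $|\zeta|\ge1$ and vanishes at infinity. For $\theta\in[0,1]$, define

$$\Phi_\pm^\theta:=\beta(\theta\hat G+I)\pm\alpha(\theta\hat G-I).$$

At any point of the unit circle,

$$\|\Phi_+^\theta w\|^2-\|\Phi_-^\theta w\|^2=4\operatorname{Re}\big[\alpha\bar\beta\,\langle(\theta\hat G-I)w,(\theta\hat G+I)w\rangle\big].$$

Because $\operatorname{Re}(\alpha\bar\beta)>0$, this expression is convex in $\theta$ and nonpositive at $\theta=0$. It is nonpositive at $\theta=1$ by (8), and hence on all of $[0,1]$. Thus $\Phi_-^\theta w=0$ forces $\Phi_+^\theta w=0$. Then $(\theta\hat G\pm I)w=0$, so $w=0$.

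It follows that $\det\Phi_-^\theta$ never vanishes on the circle. Also, $\Phi_-^0=(\alpha+\beta)I$ is invertible on $|\zeta|\ge1$, since $|\alpha-1|\le\rho$ and $|\beta-1|\le\rho$ there. By the argument principle, $\Phi_-^1$ is invertible on $|\zeta|\ge1$, including at infinity.

Therefore $S:=\Phi_+^1(\Phi_-^1)^{-1}$ is analytic on $|\zeta|\ge1$ and has norm at most one on the circle. It vanishes at infinity because $\alpha_0=\beta_0$. So $S$ is a strictly causal contraction: $\|Sx\|_T\le\|x\|_{T-1}$.

*Step 3: the closed loop.* Let $e^k:=\mathcal C\mathcal A^k\xi^0$, so that $\hat g=\hat G\hat w+\hat e$. Then $x_\pm=\Phi_\pm^1\hat w+(\beta\pm\alpha)\hat e$, and hence

$$x_+=Sx_-+\big[(\beta+\alpha)-S(\beta-\alpha)\big]\hat e.$$

The filters $\alpha$ and $\beta$ have gain at most 2, so

$$\|x_-\|_T\le\|x_+\|_T\le\|x_-\|_{T-1}+8\|\hat e\|_T.$$

By induction, $\|x_\pm\|_T\le8(T+1)\|\hat e\|_T$. The inverses of $\alpha$ and $\beta$ are causal with gain at most $1/(1-\rho)$, and $\hat w=(\hat q-\hat p)/2$. Thus $\|\hat w\|_{N-1}\le8N\|\hat e\|_{N-1}/(1-\rho)$.

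By Lemma 5, $\Gamma:=3(2(K+2)N/\rho)^\nu$ bounds $\rho^{-k}\|\mathcal A^k\|$ for all $k\le N$. In particular, $\|\hat e\|_{N-1}\le\sqrt N K\Gamma\|\xi^0\|$. Solving (7) gives

$$\|\hat\xi^N\|\le\Gamma\|\xi^0\|+\frac{K\Gamma\sqrt N}\rho\|\hat w\|_{N-1}\le\frac{9K^2\Gamma^2N^2}{\rho(1-\rho)}\|\xi^0\|,$$

which is the stated bound. ∎

**Theorem 9 (uniform rate).** *If $0<\rho<1$ and $\rho_\star\le\rho$, then $\gamma_N\le K_\rho N^{2\nu+2}\rho^N$ for all $N\ge1$.*

**Proof.** Lemmas 6 and 8 give the bound at every $\rho'\in(\rho,1)$. Let $\rho'$ decrease to $\rho$. ∎

## 4 Exact SDP formulation

Fix a horizon $N$. For scalar signals, the first two equations of (3) express all signals over $N$ steps as linear functions of $v=(\xi^0,u^0,\dots,u^{N-1})\in\mathbb R^{s+Nr}$. Define the following matrices.

- $X_k$ satisfies $X_kv=\xi^k$.
- $Z_pv$ and $Z_qv$ list $p^k$ and $q^k$ for $0\le k<N$.
- $Y_\ell v$ and $U_\ell v$ list $y^{j,k}$ and $u^{j,k}$ for $0\le k<N$ and all channels $j$ that use $W_\ell$.
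- The columns of $\Psi$ are a basis for $\{v:FX_0v=0\text{ and }U_\ell v=Y_\ell v\text{ for all }\ell\}$.

The variables are $P_1,P_2\succ0$, a doubly hyperdominant $\Lambda$, matrices $R_\ell\succeq0$, and skew-symmetric matrices $S_\ell$. With

$$\Omega(P):=X_N^{\mathsf T}PX_N-\rho^{2N}X_0^{\mathsf T}PX_0+\operatorname{sym}(Z_p^{\mathsf T}\Lambda Z_q),$$

the SDP is

$$\Omega(P_1)+\sum_\ell\Big(\sigma^2Y_\ell^{\mathsf T}R_\ell Y_\ell-U_\ell^{\mathsf T}R_\ell U_\ell+\operatorname{sym}(Y_\ell^{\mathsf T}S_\ell U_\ell)\Big)\preceq0,\tag{10a}$$

$$\Psi^{\mathsf T}\Omega(P_2)\Psi\preceq0.\tag{10b}$$

Both inequalities have order at most $s+Nr$, whatever $n$ and $d$ are. The multipliers are dual to constraints of the type used in [2]. If $N=1$ and each gossip matrix serves one channel, then $S_\ell=0$, and (10) is the $\sigma$-SDP of [13, Theorem 7 and Table 1] up to scaling.

Let $\rho_N$ be the infimum of those $\rho>0$ for which (10) is feasible. Feasibility is monotone in $\rho$, so $\rho_N$ can be found by bisection. In the following main result, part 1 is the usual sufficiency argument, and parts 2 and 3 are its converses.

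**Theorem 10 (exact $\sigma$-SDP).** *Consider any algorithm (3)–(4) satisfying (A1)–(A3).*

1. *If (10) is feasible, there is a constant $c$ such that $\|\xi^k-\xi^\star\|\le c\rho^k\|\xi^0-\xi^\star\|$ for all network instances, trajectories, and $k$. In particular, $\rho_\star\le\rho_N$.*
2. *For every $N$, the infimum of $\rho^N$ over solutions of (10) with $P_1=P_2=I$ equals $\gamma_N$.*
3. *We have $\rho_\star<1$ if and only if $\rho_N<1$ for some $N$, and in that case $\rho_N\to\rho_\star$. If $0<\rho_\star<1$, then*

$$\rho_\star\le\rho_N\le\big(K_{\rho_\star}N^{2\nu+2}\big)^{1/N}\rho_\star=\rho_\star+O\Big(\frac{\log N}N\Big).$$

**Proof.** *Part 1.* A relaxed trajectory defines a vector $v\in H^{s+Nr}$. Expand it in orthonormal bases of $\ker\Pi$ and $\operatorname{range}\Pi$. The coordinate vectors from $\operatorname{range}\Pi$ lie in the range of $\Psi$. Evaluate (10b) on these, evaluate (10a) on the others, and add.

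The $\Lambda$ term is nonnegative by Proposition 1. By Proposition 2, the $R_\ell$ terms are nonnegative and the $S_\ell$ terms vanish. Hence

$$\mathcal V(\xi^N)\le\rho^{2N}\mathcal V(\xi^0),\qquad\mathcal V(\xi):=\langle\xi,P_1(I-\Pi)\xi\rangle+\langle\xi,P_2\Pi\xi\rangle.$$

Iterate this over blocks of $N$ steps. Since $\langle p^k,q^k\rangle\ge0$ implies $\|w^k\|\le\|g^k\|$, each remaining step multiplies the norm by at most $K+K^2$. This proves part 1.

*Part 2.* If (10) holds with $P_1=P_2=I$, the argument above gives $\gamma_N\le\rho^N$. Conversely, suppose $\rho^N>\gamma_N$ and (10) is infeasible with $P_1=P_2=I$.

The pairs of left-hand sides then form a convex set containing no pair of negative definite matrices. By separation, there are $\Gamma_1,\Gamma_2\succeq0$, not both zero, such that $(\Gamma_1,\Gamma_2)$ has nonnegative inner product with every pair in this set. The multipliers range independently over cones, so the constant term and each multiplier term are separately nonnegative.

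Factor $\Gamma_i=V_iV_i^{\mathsf T}$. Read the rows of $[\,V_1\ \ \Psi V_2\,]$ as the components of $(\xi^0,u^0,\dots,u^{N-1})$ in a space $H=H_1\oplus H_2$, and let $\Pi$ project onto $H_2$. We obtain the following.

- The $R_\ell$ and $S_\ell$ terms give the conditions of Proposition 2 on $H_1$, and hence symmetric operators $\Delta_\ell$ with $\|\Delta_\ell\|\le\sigma$.
- By the definition of $\Psi$, the operators $W_\ell:=\Delta_\ell\oplus I$ satisfy the gossip equations, and $F\Pi\xi^0=0$.
- The $\Lambda$ term and Proposition 1 give a function $f$ satisfying the gradient equations.
- The constant term gives $\|\xi^N\|\ge\rho^N\|\xi^0\|$.

These data are the first $N$ steps of a relaxed trajectory. If $\xi^0=0$, then all inputs vanish by (A1), so $\Gamma_1=\Gamma_2=0$. Thus $\xi^0\ne0$, and Corollary 4 gives $\gamma_N\ge\rho^N$, a contradiction.

*Part 3.* Parts 1 and 2 give $\rho_\star\le\rho_N\le\gamma_N^{1/N}$. Apply Theorem 9 with $\rho=\rho_\star$, or with arbitrarily small $\rho$ if $\rho_\star=0$. ∎

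**Remark 11.** *For the three algorithms of [13], $\rho_\star$ is unchanged if we allow only the prescribed initialization and measure only $\|x_i^k-x^\star\|$. Indeed, after one step of any trajectory, the stored gradient is the gradient at the stored iterate. Adding linear functions $\langle b_i,\cdot\rangle$ to the $f_i$ does not affect the recursion for the iterates, which uses only gradient differences. Choose the $b_i$ so that the initialization equation holds at that step. The invariant in (3) gives $\sum_ib_i=0$, so $x^\star$ is unchanged. Finally, the state error is bounded by a constant times the errors of two consecutive iterates.*

## 5 Evaluating EXTRA

We now compute $\rho_\star$ for (2) in the setting of [13, Theorem 7], where $W$ and $V$ may differ. Put $a:=\eta m$ and $b:=\eta L$, and define

$$\rho_+:=\frac{1+\sigma-b+\sqrt{(1-\sigma+b)^2-2(1-3\sigma)}}2,\qquad\rho_-:=\frac{b+\sigma-1+\sqrt{(1+\sigma+b)^2-2(1+\sigma)}}2.$$

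**Theorem 12 (exact rate of EXTRA).** *For (2) with $\eta>0$, we have $\rho_\star<1$ if and only if $\sigma<\frac13$ and $\eta L<\frac{5-3\sigma}4$. In that case,*

$$\rho_\star=\max\{1-\eta m,\ \rho_+,\ \rho_-\},$$

*where any term that is not real is omitted.*

The stepsize threshold agrees with that of Li and Yan [7]. The new statement is the formula for the rate.

**Proof.** For $\lambda,\mu\in[-\sigma,\sigma]$ and $c\in[a,b]$, let

$$\chi_c(z):=(z-1)(z-\lambda+c)+\tfrac{1+\mu}2-\lambda.$$

*Step 1: lower bound.* Take two agents with $f_i(x)=cx^2/(2\eta)$, $W=J+\lambda(I-J)$, and $V=J+\mu(I-J)$. Each real root $z$ of $\chi_c$ gives a trajectory $x^k=z^k(1,-1)$. For $c=a$, there is also the trajectory $x^k=(1-a)^k(1,1)$.

When real, $\rho_+$ is the larger root of $\chi_b$ at $(\lambda,\mu)=(\sigma,-\sigma)$, and $-\rho_-$ is the smaller root at $(-\sigma,-\sigma)$. Hence $\rho_\star\ge\bar\rho$, where $\bar\rho$ is the stated maximum. Note that $\bar\rho\ge0$, since $\rho_+>0$ when $a>1$.

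At these two parameter points we have $\chi_b(1)=\frac{1-3\sigma}2$ and $\chi_b(-1)=\frac{5-3\sigma}2-2b$, respectively. If either value is nonpositive, then $\rho_\star\ge1$. Otherwise, the roots of each polynomial sum to a number in $(-2,2)$, and so $\bar\rho<1$. Assume this from now on, and fix $\rho\in(\bar\rho,1)$. We verify the hypotheses of Lemma 8 with $M=1$.

*Step 2: scalar estimates.* Put $t:=1-\rho<a$ and $\theta:=1/(3-2t)=1/(2\rho+1)$. Positivity of $\chi_b(\rho)$ at $(\sigma,-\sigma)$ gives $\frac{1-3\sigma}2>t(1-\sigma)$. Equivalently, $\frac{1-\sigma}2>\theta$. It follows that $\rho>\frac12$ and $1+\sigma<4\rho\theta$.

For arbitrary $\lambda,\mu\in[-\sigma,\sigma]$, define

$$A_c:=\chi_c(\rho),\qquad B_c:=\chi_c(-\rho),\qquad E_c:=\rho^2-\chi_c(0),$$

and put $\delta:=b-a$ and $\epsilon:=\frac{1-\mu}2>\theta$. Then

$$A_a=A_b+t\delta,\qquad B_a=B_b+(1+\rho)\delta,\qquad E_b=E_a+\delta,\qquad A_c+B_c+2E_c=4\rho^2.$$

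Comparison with the two parameter points of Step 1 gives $A_b>0$ and $B_b>\frac{1+\sigma}2-\epsilon\ge0$. Using $a>t$ and $\theta\ge\frac13+\frac{2t}9$, we also obtain

$$E_a>\epsilon-\rho t>\tfrac13-\tfrac{7t}9+t^2>\tfrac16,$$

$$A_b<\rho(1+\sigma)-\epsilon<(4\rho^2-1)\theta=1-2t.$$

In particular, $A_c,B_c,E_c>0$ for all $c\in[a,b]$. By the Jury criterion, both roots of $\chi_c$ lie in $|z|<\rho$. The same estimates show that $Y:=A_b-2E_a$ satisfies

$$\begin{aligned}Y-E_a&<\tfrac t3-3t^2\le\tfrac1{108}<\tfrac1{18}E_a,\\ Y-B_b&<(\rho-\tfrac12)(1+\sigma)-2\epsilon+2\rho t<(4\rho^2-2\rho-2)\theta+2\rho t=-2t^2.\end{aligned}\tag{11}$$

We claim that

$$\big(\sqrt{A_aB_b}-\sqrt{A_bB_a}\big)^2\le4E_a\delta\le4E_aE_b.\tag{12}$$

If $A_aB_b\ge A_bB_a$, the left side is at most

$$A_aB_b-A_bB_a\le t\delta B_b\le4\rho^2t\delta\le\tfrac{16}{27}\delta<4E_a\delta.$$

Otherwise, it is at most $A_bx^2$, where $x:=\sqrt{B_a}-\sqrt{B_b}$. Since

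$$x^2+2x\sqrt{B_b}=(1+\rho)\delta\le2\delta<\tfrac52,$$

it suffices to show $Yx^2\le4E_ax\sqrt{B_b}$. This is clear if $Y\le0$. If $Y>0$, then (11) gives $Yx^2<\frac{95}{36}E_a<16E_a^2$. Hence $Yx^2<4E_ax\sqrt Y<4E_ax\sqrt{B_b}$, which proves (12).

For $z=\rho e^{i\omega}$, we have

$$e^{-i\omega}\chi_c(z)=A_c\cos^2\tfrac\omega2-B_c\sin^2\tfrac\omega2+iE_c\sin\omega.$$

The arithmetic-geometric mean inequality and (12) now yield

$$\operatorname{Re}\big[\chi_b(z)\overline{\chi_a(z)}\big]\ge\frac{\sin^2\omega}4\Big(4E_aE_b-\big(\sqrt{A_aB_b}-\sqrt{A_bB_a}\big)^2\Big)\ge0.\tag{13}$$

*Step 3: arbitrary mixers.* Consider a complex solution of (7) proportional to $z^k$ with $z\ne0$, whose gradient channel has amplitudes $y$ and $u$. Its state amplitude is $(y,y/z,u/z)$. By (2), for every $c$,

$$T_cy=(z-1)(cy-\eta u),\qquad T_c:=z^2I-z(I+W)+\tfrac12(I+V)+c(z-1)I.$$

The operator $T_c$ commutes with $\Pi$ and equals $(z-1)(z-1+c)I$ on $\operatorname{range}\Pi$. For a unit vector $y\in\ker\Pi$, take $\lambda=\langle Wy,y\rangle$ and $\mu=\langle Vy,y\rangle$. Then

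$$T_cy=\chi_c(z)y+y',\tag{14}$$

where $y'\perp y$ does not depend on $c$. This holds whether or not $W$ and $V$ commute.

If $z\neq0$ is an eigenvalue of $\mathcal A$, then $y\ne0$ and $\eta u=cy$ with $c=\frac{a+b}2$, so $T_cy=0$. If $(I-\Pi)y\ne0$, then (14) applied to this component gives $\chi_c(z)=0$, and so $|z|<\rho$. Otherwise, the invariant gives $z=1-c\in[1-b,1-a]\subset(-\rho,\rho)$. Thus $\mathcal A$ has spectral radius less than $\rho$.

For $|z|=\rho$, the amplitudes of $p^k$ and $q^k$ satisfy

$$\eta^2|z-1|^2\operatorname{Re}\langle p,q\rangle=-\operatorname{Re}\langle T_by,T_ay\rangle.$$

The contribution of $\ker\Pi$ to $\operatorname{Re}\langle T_by,T_ay\rangle$ is nonnegative by (13) and (14). The contribution of $\operatorname{range}\Pi$ is nonnegative because $z$ lies outside the disk with diameter $[1-b,1-a]$. So (8) holds with $M=1$, and Lemma 8 gives $\rho_\star\le\rho$. Let $\rho$ decrease to $\bar\rho$. ∎

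**Comparison with the one-step SDP.** Take $L/m=10$ and $\sigma=0.3$. At $\eta=0.45/L$, we have $\rho_+\approx0.9547$ and $\rho_-\approx0.215$. Hence $\rho_\star=0.955$, and $\rho_N\to0.955$ by Theorem 10.

In contrast, $\rho_1\ge1$ at every stepsize. For $\eta L\ge1.025$, this follows from $\rho_1\ge\rho_\star\ge1$. For smaller stepsizes we have $a<0.1025$. Because $S_\ell=0$ when $N=1$, the proof of part 1 of Theorem 10 also covers nonsymmetric operators. Take $H=\mathbb C\cong\mathbb R^2$, $\Pi=0$, and $f=\frac m2|\cdot|^2$, and let $W$ and $V$ be multiplication by complex numbers $\lambda$ and $\mu$ of modulus at most $\sigma$. At $z=0.8+0.6i$,

$$\big|z^2-(1-a)z+\tfrac12-a\big|=\big|0.2(1+a)+0.3(1+2a)i\big|<0.43<\tfrac32\sigma.$$

Since $z\lambda-\mu/2$ fills the disk of radius $\frac32\sigma$, we can choose $\lambda$ and $\mu$ so that $\chi_a(z)=0$. As $|z|=1$, the resulting trajectory does not decay. The $\sigma$-SDP therefore certifies no stepsize for this class, although every instance in it converges linearly for $0<\eta<1.025/L$.
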